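# Approximate Bayesian Computation with Many Summary Statistics: the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Computation (ABC) uses $n$ simulations to estimate the posterior distribution given $d$ summary statistics. Its nonparametric analysis gives a mean square error of order $n^{-4/(d+5)}$, with or without regression adjustment, which suggests a cost exponential in $d$. We determine the actual cost when the summaries are averages over $N$ independent units. We assume that the law of one unit is smooth and satisfies a Poincaré inequality. For budgets polynomial in $d$ and $N$, the minimax squared total variation risk is then of order
$$\min_k\,\{N^{-k}+d^k/n\}.$$
The constants depend on neither $d$ nor $N$, and $d$ may be much larger than $N$. The lower bound covers all sequential designs. The upper bound is attained by a polynomial adjustment of degree $k$, whose first member is linear regression adjustment. The proof rests on a dimension-free approximation, at every order, of the score of an average by polynomials. The upper bound extends to bounded discrete summaries after a small Gaussian perturbation.

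## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, Bayesian inference is commonly based on the *partial posterior distribution*
$$g(\theta|s_{obs})\propto\pi(\theta)\,\bar f_\theta(s_{obs}).\tag{1}$$
Here $\pi$ is the prior on $\theta\in\mathbb R^p$, $s_{obs}\in\mathbb R^d$ is the vector of observed summary statistics, and $\bar f_\theta$ is its density. ABC estimates (1) from simulated pairs $(\theta_i,s_i)$, $i=1,\dots,n$.

Blum (2010) analyzed smooth rejection, the linear adjustment of Beaumont, Zhang and Balding (2002), and a quadratic adjustment. All three have a mean square error of order $n^{-4/(d+5)}$. Rates with a similar dependence on $d$ were found by Fearnhead and Prangle (2012) and by Biau, Cérou and Guyader (2015). Blum observed that adjustment can do much better when the regression of $\theta$ on $s$ is nearly homoscedastic. He also warned that the constants depend on $d$ and that the asymptotic argument may be too pessimistic. This leaves three questions. Why should the regression be nearly homoscedastic? Which degree of adjustment should be used? How many simulations do $d$ summaries really require?

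Later theory lets the amount of data grow. Li and Fearnhead (2018) prove that linear adjustment then recovers the partial posterior. Related results cover rejection (Frazier et al. 2018), synthetic likelihood (Frazier et al. 2023) and neural estimators (Frazier et al. 2024). These works, like the study of the posterior given a mean by Clarke and Ghosh (1995), keep $d$ fixed and rely on asymptotic normality of the summaries. That normality can fail when $d$ is large. Nguyen (2026) obtains minimax rates for ABC in nonparametric problems, but these are rates in the size of the data. To our knowledge, the minimax dependence of the simulation error jointly on $n$, $d$ and the size of the data has not been determined.

In this paper we answer the three questions for summaries that are averages over independent units, such as statistics averaged over unlinked loci. Section 2 defines the estimators. Section 3 gives the minimax rate and the approximation theorem behind it. Section 4 presents two classes of examples. The hypotheses and proofs are in the Appendix.

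## 2. Parameter inference with averaged summary statistics

### 2.1 Setting

Given $\theta$, the units $X_1,\dots,X_N$ are independent with an unknown density $f_\theta$ on $\mathbb R^d$, and
$$s=\frac1N\sum_{i=1}^NX_i,\qquad N\ge2.$$
We denote the mean and covariance of $f_\theta$ by $\mu_\theta$ and $\Sigma_\theta$. The prior is known and supported on a cube $\Theta=[0,\lambda]^p$, with $\lambda\ge1$.

An *algorithm* receives $s_{obs}$ and makes at most $n$ calls to the simulator. At each call it chooses $\theta_i\in\mathbb R^p$, using $s_{obs}$, the previous calls and its own randomness, and receives a new draw $s_i\sim\bar f_{\theta_i}$. It returns a density $\hat g(\cdot|s_{obs})$. Its risk is
$$\mathrm{Risk}(\hat g,f)=E\,\|\hat g(\cdot|s_{obs})-g(\cdot|s_{obs})\|_{TV}^2,$$
where $s_{obs}$ follows the prior predictive distribution.

Hypotheses (A1)–(A4) of Appendix A involve a smoothness order $K$ and a bound $L$. Unless stated otherwise, positive constants $c,C,C_0$, and those implied by $\asymp$, depend only on $p$, $K$ and $L$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

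### 2.2 Localization

A first stage locates the posterior by a search on nested grids. Set
$$J=\lceil\log_2(\lambda\sqrt N)\rceil,\qquad h_j=\lambda2^{j-J},\qquad\mathcal G_j=\Theta\cap h_j\mathbb Z^p,\qquad\Lambda=2pL^2.$$
Start from $\vartheta_{J+1}=0$. For $j=J,\dots,0$, consider the points $\vartheta\in\mathcal G_j$ with $|\vartheta-\vartheta_{j+1}|\le3\Lambda h_j$. At each of them, draw two independent batches of $m_j=\lceil d4^{-j}\rceil$ simulations, with means $\bar s$ and $\bar s'$. Let $\vartheta_j$ be the point that minimizes
$$D_j(\vartheta)=(s_{obs}-\bar s)\cdot(s_{obs}-\bar s').$$
The output is $\hat\theta=\vartheta_0$. This stage uses at most $C\{d+\log(N\lambda)\}$ simulations. If it would use more than $n/2$, we stop and return the prior.

### 2.3 Polynomial adjustment

Put $t=\sqrt N(\theta-\hat\theta)$. Draw $\lfloor n/2\rfloor$ independent values $t_i\sim\mathcal N(0,I_p)$ and simulate the corresponding $s_i$. Let $\mathcal R_k$ be the space of polynomials in $(t,s)$ of degree at most $k$ in $s$ and of total degree at most $k^2+k$. Its dimension is at most $Cd^k$. Choose $\hat\psi\in\mathcal R_k$ to minimize
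$$\sum_i\Big\{\tfrac12|\nabla_t\psi(t_i,s_i)|^2+\Delta_t\psi(t_i,s_i)\Big\}.\tag{2}$$
This amounts to solving a linear system. The log-likelihood is estimated by $\hat\Psi(t)=\hat\psi(t,s_{obs})+|t|^2/2$.

Let $T$ be the largest number in $(0,\sqrt N]$ such that $\nabla^2\hat\Psi\preceq-(2L^3)^{-1}I_p$ on $\{|t|_\infty\le T\}$. We define
$$\hat g_k(\theta|s_{obs})\propto\pi(\theta)\,e^{\hat\Psi(t)}\,\mathbf 1_\Omega(\theta),\qquad\Omega=\Theta\cap\{|t|_\infty\le T\}.\tag{3}$$
If $\hat\psi$ or $T$ does not exist, we set $\Omega=\emptyset$ and return the prior.

For $k=1$ this is linear regression adjustment with an infinite bandwidth. Indeed, $\nabla_t\psi$ is then affine, and (2) is minimized by $\nabla_t\hat\psi=-\hat S^{-1}\{t-\hat m(s)\}$. Here $\hat m$ is the least squares regression of $t$ on $s$, and $\hat S$ is the residual covariance. Thus (3) fits a normal density to the adjusted values $\hat m(s_{obs})+t_i-\hat m(s_i)$ and multiplies it by the ratio of prior to proposal.

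For $k=2$, the fit allows a quadratic mean, as in Blum (2010). It also allows skewness, and a spread that varies with $s$, as in Blum and François (2010).

Criterion (2) is the score matching criterion of Hyvärinen (2005). Localized score matching was used for likelihood-free inference by Khoo et al. (2025) and by Jiang, Wang and Yang (2025). The correction for the proposal is that of Papamakarios and Murray (2016).

## 3. Minimax risk in ABC

### 3.1 Main theorem

Fix a prior satisfying (A4). Let $\mathrm{Risk}^*$ be the infimum over algorithms of the supremum of the risk over models satisfying (A1)–(A3).

**Theorem 1.** *Let $1\le k\le K$ and $n\ge C_0\log(N\lambda)$.*

*(a) Assume (A1)–(A4). If $k=1$, or if $n\ge Nd^k$, then*
$$\mathrm{Risk}(\hat g_k,f)\le C\Big(\frac1{N^k}+\frac{d^k}n\Big).\tag{4}$$

*(b) Assume that $d\ge p+K$ and that $L$ exceeds a constant $L_0(p,K)$. Then*
$$\mathrm{Risk}^*\ge c\,\min\Big(\frac1{N^{k-1}},\frac{d^k}n\Big).\tag{5}$$

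*Consequently, under the conditions of (b) and for $n\le(dN)^K$,*
$$\mathrm{Risk}^*\asymp\min_{0\le j\le K}\Big(\frac1{N^j}+\frac{d^j}n\Big).\tag{6}$$

To deduce (6), choose $k$ with $(dN)^{k-1}\le n\le(dN)^k$. The minima in (5) and (6) then agree within a factor of two. If $n\ge d^kN^{k-1}$, apply (4) to $\hat g_k$. Otherwise apply it to $\hat g_{k-1}$, or use the trivial bound if $k=1$.

**Remark 1. Curse of dimensionality.** Write $d=N^\gamma$. At the budgets $n=(dN)^k$, the minimax risk is of order $n^{-1/(1+\gamma)}$. The exponent is therefore governed by $\log d/\log N$ rather than by $d$. Linear adjustment is consistent when $N\to\infty$, $n/d\to\infty$ and $n\ge C_0\log(N\lambda)$, whatever the ratio $d/N$. This does not contradict Blum's rate, which concerns the pointwise error of kernel estimators as $n\to\infty$ in a fixed model.

**Remark 2. Choosing the degree.** The rate is a staircase. For $K\ge3$ its first steps are as follows.

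| Simulations | Minimax risk | Attained by |
|---|---|---|
| $d\le n\le dN$ | $d/n$ | $\hat g_1$ |
| $dN\le n\le d^2N$ | $1/N$ | $\hat g_1$ |
| $d^2N\le n\le d^2N^2$ | $d^2/n$ | $\hat g_2$ |
| $d^2N^2\le n\le d^3N^2$ | $1/N^2$ | $\hat g_2$ |

Up to $n=d^2N$, no algorithm has a better worst-case rate than linear adjustment. On each plateau, multiplying the budget by $d$ gains only a constant factor. Similar plateaus occur in high-dimensional kernel regression (Ghorbani et al. 2021).

**Remark 3. Sequential designs.** The lower bound applies to sequential Monte Carlo, likelihood-free MCMC, synthetic likelihood and sequential neural methods, when they are run on the summaries. After the localization of Section 2.2, further adaptation of the design cannot improve the rate.

### 3.2 Why the regression is nearly homoscedastic

The term $N^{-k}$ in (4) comes from the following inequality.

**Theorem 2.** *Let $X_1,\dots,X_N$ be independent with common density $f$ on $\mathbb R^d$, mean zero and covariance $I_d$. Assume that $f$ has Poincaré constant at most $\kappa_1$ and that $\rho=-\nabla f/f$ satisfies $E[\rho\rho^t]\preceq\kappa_2I_d$. Put $\kappa=\kappa_1\kappa_2$. For $h\in L^2(f)$, let*
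$$U=E\Big[N^{-1/2}\sum_{i=1}^Nh(X_i)\,\Big|\,s\Big].$$
*For every $k\ge1$, there is a polynomial $Q$ of degree at most $k$ such that*
$$E\{U-Q(s)\}^2\le C_k\,(\kappa/N)^k\,\mathrm{Var}\,h(X_1),$$
*where $C_k$ depends only on $k$.*

The case $k=1$ is essentially the projection inequality of Johnson and Barron (2004); see also Johnson (2020). Maitre (2026) made that inequality dimension-free by means of a conditional Bessel inequality. Step 1 of our proof applies the same argument to each Hoeffding component. The extension to every order appears to be new.

Applied to the score of one unit, Theorem 2 shows that $\nabla_\theta\log\bar f_\theta(s)$ is nearly a polynomial in $s$. At first order, this gives the situation that Blum identified as ideal for linear adjustment.

**Corollary 1.** *Assume (A1)–(A4). Evaluate $\mu$, its Jacobian $\dot\mu$, and $\Sigma$ at the point $\hat\theta$ of Section 2.2. Put*
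$$V=\dot\mu^t\Sigma^{-1}\dot\mu,\qquad m(s)=\hat\theta+V^{-1}\dot\mu^t\Sigma^{-1}(s-\mu),$$
$$g^*(\theta|s)\propto\pi(\theta)\exp\big[-\tfrac N2\{\theta-m(s)\}^tV\{\theta-m(s)\}\big].$$
*Then $E\|g(\cdot|s_{obs})-g^*(\cdot|s_{obs})\|_{TV}^2\le C/N$, for every $d$.*

## 4. Examples

### 4.1 Example 1: A latent variable model

Let $X=b(\theta)+Y+Z$, where $Z\sim\mathcal N(0,I_d)$ and $Y$ is an independent latent vector with bounded Poincaré constant. Assume that $b$ satisfies (A3) and has continuous derivatives of orders $1$ to $K+1$ that are bounded in Euclidean norm. Poincaré constants are subadditive under convolution. Moreover, the functions $\rho_\theta$ and $\ell_{a,\theta}$ of Appendix A are conditional expectations of their Gaussian counterparts. Hence (A1)–(A3) hold with $L$ independent of $d$.

The summaries need not be close to normal. Let $Y$ have independent centered exponential coordinates of variance one, and put $W=\sqrt N(s-\mu_\theta)$. The statistic $\sum_jW_j^3$ has mean $2d/\sqrt N$ and standard deviation $O(\sqrt d)$. Under the normal approximation its mean is zero and its standard deviation is again $O(\sqrt d)$. If $d/N\to\infty$, the total variation distance between $s$ and its normal approximation therefore tends to one. Corollary 1 still applies.

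### 4.2 Example 2: Bounded and discrete summaries

Counts, indicators and per-locus genetic statistics do not have smooth densities. They are covered if noise is added to the observed and simulated summaries, as in the noisy ABC of Fearnhead and Prangle (2012).

**Proposition 1.** *Let $Y_1,\dots,Y_N$ be independent and identically distributed in $\mathbb R^d$, with $|Y_i-\mu_\theta|\le b$ and $\Sigma_\theta\preceq LI_d$. Assume (A2), for densities with respect to any dominating measure, together with (A3) and (A4). Let*
$$s=\bar Y+\tau Z/\sqrt N,\qquad Z\sim\mathcal N(0,I_d),\quad\tau>0.$$
*Let $m\ge b^2/\tau^2$ be a proper divisor of $N$. Then $\sqrt m\,s$ is distributed as the average of $N/m$ units that satisfy (A1)–(A4) for the parameter $\sqrt m\,\theta$, with a bound depending only on $p,K,L,\tau$.*

For the posterior given these perturbed summaries, Theorem 1(a) applies with $N/m$ in place of $N$. The risk bound becomes $C\{(m/N)^k+d^k/n\}$, with $C$ depending also on $\tau$. For $d$ uniformly bounded statistics we have $b^2=O(d)$. With blocks of size $m\asymp d$, linear adjustment has risk $O(d/N+d/n)$.

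## 5. Conclusion

For averaged summaries under (A1)–(A4), the simulation cost of ABC is polynomial in $d$ at any accuracy polynomial in $1/N$. Each additional factor $1/N$ in the squared error requires one more degree of adjustment and multiplies the budget by $dN$. No algorithm does better in the worst case.

The results assume independent units and a parameter of fixed dimension. The risk is averaged under the model, so misspecification is not covered. We have not optimized the constants, and for the class of Example 2 we prove only the upper bound.

## APPENDIX A. Hypotheses of Theorem 1

Fix an integer $K\ge1$ and a number $L\ge1$.

**A1)** For every $\theta\in\mathbb R^p$ and every locally Lipschitz $h$, $\mathrm{Var}_\theta\,h(X)\le L\,E_\theta|\nabla h(X)|^2$. The density has a weak gradient $\nabla_xf_\theta=-\rho_\theta f_\theta$, with $E_\theta[\rho_\theta\rho_\theta^t]\preceq LI_d$.

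**A2)** The map $\theta\mapsto f_\theta(x)$ is $K+1$ times continuously differentiable. For multi-indices $1\le|a|\le K+1$, we have $\partial_\theta^af_\theta=\ell_{a,\theta}f_\theta$ with $E_\theta\ell_{a,\theta}^2\le L$.

**A3)** For $\theta,\theta'\in\Theta$, $|\mu_\theta-\mu_{\theta'}|\ge|\theta-\theta'|/L$.

**A4)** The prior satisfies $\sup_\Theta\pi\le L\inf_\Theta\pi$.

We use the following standard consequences. By (A1), all moments are finite, and $E_\theta\nabla P=E_\theta[P\rho_\theta]$ for polynomials $P$. In particular $L^{-1}I_d\preceq\Sigma_\theta\preceq LI_d$. By (A2), Scheffé's lemma and the Cauchy–Schwarz inequality, expectations of polynomials can be differentiated $K+1$ times under the integral sign.

Let $\ell_\theta=\nabla_\theta f_\theta/f_\theta$ and
$$u_\theta(s)=E_\theta\Big[N^{-1/2}\sum_i\ell_\theta(X_i)\,\Big|\,s\Big].$$
Then $E_\theta|u_\theta|^2\le pL$. By Fubini's theorem, for almost every $s$, the function $\theta\mapsto\bar f_\theta(s)$ has weak gradient $\sqrt Nu_\theta(s)\bar f_\theta(s)$, and its square root belongs to the Sobolev space $H^1(\Theta)$.

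## APPENDIX B. Proof of Theorem 2

In this appendix, constants depend only on $k$, and $\|\cdot\|$ is the $L^2$ norm. We have $\kappa_1,\kappa_2\ge1$. Since $\mathrm{Var}\,U\le\mathrm{Var}\,h$, we may assume that $N/\kappa$ exceeds a large constant.

Let $S=\sum_iX_i$, and let $E_i$ denote integration over $X_i$. For $F=F(S)\in L^2$, the Hoeffding components are
$$F_j=\prod_{i\le j}(1-E_i)\prod_{i>j}E_i\,F.$$
With $\sigma_j=\|F_j\|$, we have $\sum_j\binom Nj\sigma_j^2=\|F\|^2$ (Efron and Stein 1981). Define the symmetric tensor $B_j=E[F\,X_1\otimes\cdots\otimes X_j]$.

**Step 1. The components are nearly multilinear.** We show that, for $1\le j<N$,
$$\sigma_j^2\le|B_j|^2+j\kappa\,\sigma_{j+1}^2.\tag{7}$$
Both sides are continuous in $F\in L^2$, so we may take $F$ smooth with compact support. Because $F$ depends only on the sum, a derivative in $X_1$ equals a derivative in $X_{j+1}$. Integration by parts in $X_{j+1}$, together with $E\rho=0$, gives
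$$(1-E_1)\nabla_1F_j=E_{j+1}[F_{j+1}\,\rho(X_{j+1})].$$
By testing against unit vectors, the squared Euclidean norm of the right side is at most $\kappa_2E_{j+1}F_{j+1}^2$.

Let $\Pi_i$ be the orthogonal projection on functions that are linear in $X_i$. Apply the Poincaré inequality in $X_1$ to $F_j-X_1\cdot E_1\nabla_1F_j$, which is centered in $X_1$. This gives $\|(1-\Pi_1)F_j\|^2\le\kappa\sigma_{j+1}^2$. The $\Pi_i$ commute and $F_j$ is symmetric, so
$$\|F_j-\Pi_1\cdots\Pi_jF_j\|^2\le j\kappa\sigma_{j+1}^2.$$
Finally $\|\Pi_1\cdots\Pi_jF_j\|=|B_j|$, which proves (7).

**Step 2. Orthogonality controls the multilinear part.** Define the Appell tensors $A_m$ by the formal series
$$\frac{e^{\xi\cdot x}}{Ee^{\xi\cdot X}}=\sum_{m\ge0}\frac{\langle A_m(x),\xi^{\otimes m}\rangle}{m!}.$$
Then $A_1(x)=x$, and $EA_m(X)=0$ for $m\ge1$. For symmetric $B$, the gradient of $\langle B,A_m\rangle$ is $m$ times the contraction of $B$ with $A_{m-1}$. Iterating the Poincaré inequality gives
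$$E\langle B,A_m(X)\rangle^2\le m!^2\,\kappa^{m-1}|B|^2.\tag{8}$$
By symmetrization, (8) holds for every tensor $B$.

Assume now that $F$ is orthogonal to the polynomials in $S$ of degree at most $k$, and let $1\le j\le k$. By the generating series,
$$\sum_{m_1+\dots+m_N=j}\Big\langle B_j,\ \bigotimes_{l=1}^N\frac{A_{m_l}(X_l)}{m_l!}\Big\rangle$$
is a polynomial in $S$ of degree at most $j$. It is therefore orthogonal to $F$.

There are $\binom Ni\binom{j-1}{i-1}$ terms with exactly $i$ nonzero $m_l$. Each is centered in each of its $i$ variables, so it pairs with a single Hoeffding component of order $i$. By (8) and independence, its norm is at most $\kappa^{(j-i)/2}|B_j|$. Each term with $i=j$ has inner product $|B_j|^2$ with $F$. Hence
$$\binom Nj|B_j|\le\sum_{i=1}^{j-1}\binom Ni\binom{j-1}{i-1}\kappa^{(j-i)/2}\sigma_i.\tag{9}$$

**Step 3. Induction.** Put $y_j=\kappa^{j/2}\sigma_j$. Equations (7) and (9) give
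$$y_j\le\sqrt j\,y_{j+1}+C\sum_{i=1}^{j-1}(\kappa/N)^{j-i}y_i,\qquad1\le j\le k.$$
Since $\kappa/N$ is small, induction on $j$ yields $y_j\le2\sqrt j\,y_{j+1}$. Therefore
$$\sigma_1\le C\kappa^{k/2}\sigma_{k+1}\le C\kappa^{k/2}N^{-(k+1)/2}\|F\|.$$
Take $F=U-Q(s)$, where $Q(s)$ is the projection of $U$ on the polynomials of degree at most $k$. Then
$$\|F\|^2=E[FU]=\sqrt N\,E[F_1h(X_1)]\le C(\kappa/N)^{k/2}\|F\|\,(\mathrm{Var}\,h)^{1/2}.\qquad\square$$

## APPENDIX C. Proof of Theorem 1(a) and Corollary 1

The risk is at most one, so we may assume that $N$ exceeds a large constant. For Theorem 1(a) we may assume the same of $n/d^k$. With $C_0$ large, the localization then uses at most $n/2$ simulations. Constants $C_r$ may also depend on a moment order $r\ge2$.

Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$. Write
$$\varepsilon^2=N^{-k}+d^k/n,\quad W_\theta=\sqrt N(s-\mu_\theta),\quad M_\theta(Q)=E_\theta Q(W_\theta),\quad\|Q\|_\theta^2=M_\theta(Q^2).$$

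**Lemma 1.** *For $Q\in\mathcal P_{2K}$ and $j\ge0$, $\|\nabla^jQ(W_\theta)\|_{L^r(P_\theta)}\le C_r\|Q\|_\theta$.*

**Proof.** Integration by parts in $j$ different units gives
$$M_\theta(\nabla^jQ)=N^{j/2}E_\theta[Q(W_\theta)\,\rho_\theta(X_1)\otimes\cdots\otimes\rho_\theta(X_j)].$$
Only one Hoeffding component of $Q(W_\theta)$ contributes, and it has order $j$. Thus
$$|M_\theta(\nabla^jQ)|^2\le(NL)^j\tbinom Nj^{-1}\|Q\|_\theta^2\le C\|Q\|_\theta^2.$$
By tensorization, $W_\theta$ has Poincaré constant at most $L$. Downward induction on $j$ now proves the case $r=2$.

For $r\ge4$, the Poincaré inequality applied to $|h|^{r/2}$ gives
$$\|h\|_r^2\le\|h\|_{r/2}^2+Lr^2\|\nabla h\|_r^2/4.$$
Use this with $h=|\nabla^jQ|$ and $r=4,8,\dots$, again by downward induction on $j$. $\square$

**Lemma 2.** *For $1\le|a|\le K+1$ and $Q\in\mathcal P_{2K}$, we have $|\partial^a\mu_\theta|\le L$ and $|\partial^aM_\theta(Q)|\le C\|Q\|_\theta$.*

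**Proof.** The first bound follows from $v\cdot\partial^a\mu_\theta=E_\theta[\ell_{a,\theta}\,v\cdot(X-\mu_\theta)]$.

Let $\gamma_j(\theta)$ be the cumulant tensors of $f_\theta$. Fix $\theta$, and let $A_m$ be the Appell tensors of $f_\theta$. As formal series,
$$\sum_{j\ge1}\frac{\langle\gamma_j(\theta')-\gamma_j(\theta),\xi^{\otimes j}\rangle}{j!}=\log\Big\{1+\sum_{m\ge1}\frac{\langle E_{\theta'}A_m,\xi^{\otimes m}\rangle}{m!}\Big\}.$$
At $\theta'=\theta$, the tensor $E_{\theta'}A_m$ vanishes and has derivatives $E_\theta[\ell_{a,\theta}A_m]$. As in (8), $E_\theta\langle B,A_m\rangle^2\le m!^2L^m|B|^2$. These derivatives therefore have norm at most $C$ for $m\le2K$. The norm is multiplicative under tensor products and does not increase under symmetrization. Hence $|\partial^a\gamma_j(\theta)|\le C$ for $j\le2K$.

The vector $W_\theta$ is centered and has cumulants $N^{1-j/2}\gamma_j(\theta)$ for $j\ge2$. It follows that
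$$M_{\theta'}(Q)=M_\theta\Big(\exp\Big\{\sum_{j\ge2}\frac{N^{1-j/2}}{j!}\langle\gamma_j(\theta')-\gamma_j(\theta),\nabla^j\rangle\Big\}Q\Big),$$
where the expansion is finite. Differentiating at $\theta'=\theta$ gives $\sum_{j\le2K}\langle b_j,M_\theta(\nabla^jQ)\rangle$ for some tensors with $|b_j|\le C$. Lemma 1 concludes the proof. $\square$

We record some consequences. For $R\in\mathcal P_k$, the two lemmas give $|\nabla_\theta M_\theta(R^2)|\le C\|R\|_\theta^2$. Grönwall's inequality and Taylor's formula then yield
$$\|R\|_\theta\le e^{C|\theta-\theta'|}\|R\|_{\theta'},\qquad\|R(\cdot+v)-R\|_\theta\le C|v|(1+|v|)^{k-1}\|R\|_\theta.\tag{10}$$

Until the end of Lemma 4, we replace $\hat\theta$ by a fixed center $\theta_0\in\Theta$. Put
$$t=\sqrt N(\theta-\theta_0),\qquad v(t)=\sqrt N(\mu_\theta-\mu_{\theta_0}),\qquad w=W_{\theta_0}=W_\theta+v(t).$$
Since $|v(t)|\le C|t|$, every $R\in\mathcal P_k$ satisfies
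$$\|R(w)\|_{L^r(P_\theta)}\le C_r(1+|t|)^ke^{C|t|/\sqrt N}\|R\|_{\theta_0}.\tag{11}$$
For $|t|\le1$, (10) also gives $\|R(w)\|_{L^2(P_\theta)}\ge c\|R\|_{\theta_0}$.

Let $\nu$ be the law of $(t,w)$ when $t\sim\mathcal N(0,I_p)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The space $\mathcal R_k$ is unchanged when $s$ is replaced by $w$. For $R=\sum_at^aR_a(w)\in\mathcal R_k$, integration in $t$ gives
$$c\sum_a\|R_a\|_{\theta_0}\le\|R\|\le\|R\|_{L^r(\nu)}\le C_r\sum_a\|R_a\|_{\theta_0}.\tag{12}$$
The first inequality uses the linear independence of the monomials $t^a$ on the unit ball. By (12), differentiation in $t$ is a bounded operator on $\mathcal R_k$.

Finally, put $z=u_\theta(s)-t$. Integration by parts in $t$ gives, for every polynomial $R$,
$$E_\nu[\nabla_tR]=-E_\nu[zR].\tag{13}$$

Let $Q_\theta(W_\theta)$ be the coordinatewise projection of $u_\theta$ on $\mathcal P_k$ in $L^2(P_\theta)$. After standardization, (A1) gives $\kappa\le L^4$. Theorem 2 therefore implies
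$$E_\theta|u_\theta-Q_\theta(W_\theta)|^2\le CN^{-k}.\tag{14}$$

**Lemma 3.** *There is a polynomial vector $q_k(t,w)$, of degree at most $k$ in $w$ and of total degree less than $k^2+k$, such that*
$$\|Q_\theta(W_\theta)-q_k(t,w)\|_{L^4(P_\theta)}\le CN^{-k/2}(1+|t|)^Ce^{C|t|/\sqrt N}.\tag{15}$$
*For $k=1$ it is $q_1=\dot\mu^t\Sigma^{-1}w-Vt$, where the matrices are evaluated at $\theta_0$ and $V\succeq L^{-3}I_p$. Moreover, some $\psi\in\mathcal R_k$ satisfies $\|\nabla_t\psi-z\|\le CN^{-k/2}$.*

**Proof.** Differentiating $M_\theta(R)=E_\theta R(W_\theta)$ shows that the $i$th coordinate of $Q_\theta$ solves
$$M_\theta(Q_{\theta,i}R)=M_\theta(\partial_i\mu_\theta\cdot\nabla R)+N^{-1/2}\partial_iM_\theta(R),\qquad R\in\mathcal P_k.$$
This linear system is nonsingular, so $Q_\theta$ is $k$ times continuously differentiable in $\theta$. Apply $\partial^a$ with $|a|\le k$, and then choose $R=\partial^aQ_{\theta,i}$. Lemma 1 gives $\|RR'\|_\theta\le C\|R\|_\theta\|R'\|_\theta$ on $\mathcal P_k$. Leibniz's rule, Lemma 2 and induction on $|a|$ thus give $\|\partial^aQ_{\theta,i}\|_\theta\le C$.

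Let $\tilde Q_\theta$ be the Taylor polynomial of degree $k-1$ of $\theta\mapsto Q_\theta$ at $\theta_0$. Let $\tilde v$ be the Taylor polynomial of degree $k$ of $v$ at zero. By (10) and Lemma 2,
$$\|Q_\theta-\tilde Q_\theta\|_\theta\le CN^{-k/2}|t|^ke^{C|t|/\sqrt N},\qquad|v-\tilde v|\le CN^{-k/2}|t|^{k+1}.$$
Define $q_k(t,w)=\tilde Q_\theta(w-\tilde v(t))$. It has the stated degrees, and (15) follows from (10) and Lemma 1. For $k=1$ we have $Q_\theta(x)=\dot\mu_\theta^t\Sigma_\theta^{-1}x$, which gives the formula for $q_1$. The bound on $V$ follows from (A1) and (A3).

It remains to replace $q_k$ by a gradient. Put $y=q_k-t$ and $e=y-z$. By (14) and (15), $\|e\|\le CN^{-k/2}$, and hence $\|y\|\le C$. With derivatives now taken in $t$, let $c_{ij}=\partial_jy_i-\partial_iy_j$.

For a polynomial $R$, (13) gives $E_\nu[z_i\partial_jR-z_j\partial_iR]=0$. We also have $z_jy_i-z_iy_j=e_iy_j-e_jy_i$. Applying (13) to $y_iR$ and $y_jR$, we obtain
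$$E_\nu[c_{ij}R]=E_\nu[e_j(y_iR+\partial_iR)-e_i(y_jR+\partial_jR)].$$
Take $R=c_{ij}$. Hölder's inequality and (12) give $\|c_{ij}\|\le CN^{-k/2}$.

Now set $\psi(t,w)=\int_0^1t\cdot y(xt,w)\,dx$, which belongs to $\mathcal R_k$. Then
$$y_i-\partial_i\psi=\sum_j\int_0^1xt_j\,c_{ij}(xt,w)\,dx.$$
By (12), the right side has norm at most $CN^{-k/2}$. $\square$

**Lemma 4.** *Let $\hat u=\nabla_t\hat\psi+t$. There is an event $G$, depending only on the second-stage sample, on which $\hat\psi$ exists and such that*
$$P(G^c)\le1/n,\qquad E[\mathbf 1_G\|\hat u-q_k\|^4]\le C\varepsilon^4.$$

**Proof.** We use Theorem 3.1 of Oliveira (2013). Suppose that $(ER^4)^{1/2}\le\mathsf h\,ER^2$, with $\mathsf h>1$, on a space of functions of dimension $D$. Let $\hat E$ be the mean over $n'$ independent draws. Then, with probability at least $1-\delta$, every $R$ in the space satisfies
$$\hat ER^2\ge\Big[1-7\mathsf h\sqrt{\{D+2\log(2/\delta)\}/n'}\Big]ER^2.$$
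By (12), this applies to $\mathcal R_k$ with $\mathsf h\le C$. We obtain an event $G$ of probability at least $1-1/n$ on which $\hat ER^2\ge\|R\|^2/2$ for all $R\in\mathcal R_k$. On $G$, the minimizer of (2) exists and its gradient in $t$ is unique.

Let $\nabla_t\psi^*$ be the projection of $z$ on $\nabla_t\mathcal R_k$, and let $(\nabla_tR_l)$ be an orthonormal basis of that space. Put
$$\zeta_l=\nabla_t\psi^*\cdot\nabla_tR_l+\Delta_tR_l.$$
These variables are centered by (13), and have bounded fourth moments by (12). For $R=\hat\psi-\psi^*$, the normal equations of (2) read
$$\hat E|\nabla_tR|^2=-\hat E[\nabla_t\psi^*\cdot\nabla_tR+\Delta_tR].$$
On $G$, this gives $\|\nabla_tR\|^2\le4\sum_l(\hat E\zeta_l)^2$. The sum has at most $Cd^k$ terms, each of $L^2$ norm at most $C/n$. Finally, $\|\nabla_t\psi^*+t-q_k\|\le CN^{-k/2}$ by Lemma 3 and (14). $\square$

**Lemma 5.** *For $\theta\in\Theta$ and $x\ge0$, $P_\theta(\sqrt N|\hat\theta-\theta|\ge x)\le C_r(1+x)^{-r}$.*

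**Proof.** We may suppose that the batches are drawn in advance for all levels and grid points. Fix $\vartheta\in\mathcal G_j$ with $|\vartheta-\theta|\le5\Lambda h_j$. There are at most $C$ such points. Put $b=\mu_\theta-\mu_\vartheta$, $\xi=s_{obs}-\mu_\theta$, $e=\bar s-\mu_\vartheta$ and $e'=\bar s'-\mu_\vartheta$. Then
$$D_j(\vartheta)-|\xi|^2-|b|^2=2b\cdot\xi-(b+\xi)\cdot(e+e')+e\cdot e'.$$
The vectors $\xi,e,e'$ are independent. Their projections on a unit vector have $L^r$ norm at most $C_rN^{-1/2}$ for $\xi$, and $C_r(Nm_j)^{-1/2}$ for $e$ and $e'$. Since $|b|\le Ch_j$, the right side has $L^r$ norm at most
$$C_r\Big(\frac{h_j}{\sqrt N}+\frac1N\sqrt{\frac d{m_j}}\Big)\le C_r2^{-j}h_j^2.$$
Let $\mathcal E_j$ be the event that its absolute value is at most $h_j^2$ for all these $\vartheta$. Then $P_\theta(\mathcal E_j^c)\le C_r2^{-jr}$.

Suppose that $\mathcal E_j$ holds and that $|\vartheta_{j+1}-\theta|\le\Lambda h_{j+1}$. The latter is always true for $j=J$. All candidates are then within $5\Lambda h_j$ of $\theta$, and the grid point nearest to $\theta$ is a candidate. Comparing $\vartheta_j$ with that point and using (A3), we find
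$$L^{-2}|\vartheta_j-\theta|^2\le(p^2L^2+2)h_j^2.$$
Hence $|\vartheta_j-\theta|\le\Lambda h_j$.

The later steps move the point by at most $3\Lambda h_j$ in total. Thus $|\hat\theta-\theta|\le4\Lambda h_j$ on $\bigcap_{i\ge j}\mathcal E_i$, whose complement has probability at most $C_r2^{-jr}$. Since $h_j\asymp2^j/\sqrt N$ and $|\hat\theta-\theta|\le\Lambda h_J$ always, the lemma follows. $\square$

**Lemma 6.** *Let $\Omega\subset\Theta$ be a box with nonempty interior. Let $\Psi(t)$ be a polynomial with $\nabla^2\Psi\preceq-(2L^3)^{-1}I_p$ on $\Omega$, and let $\tilde g\propto\pi e^\Psi\mathbf 1_\Omega$. For almost every $s$,*
$$\|\tilde g-g(\cdot|s)\|_{TV}^2\le g(\Omega^c|s)+C\int_\Omega|u_\theta(s)-\nabla\Psi(t)|^2g(\theta|s)\,d\theta.$$

**Proof.** In the variable $t$, the law proportional to $e^\Psi\mathbf 1_\Omega$ has Poincaré constant at most $2L^3$ (Brascamp and Lieb 1976). By (A4), that of $\tilde g$ is at most $2L^4$.

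Apply this inequality to $h=(g/\tilde g)^{1/2}$ on $\Omega$. The prior cancels in $h$, so $\nabla_th=h(u_\theta-\nabla\Psi)/2$. The variance of $h$ is $g(\Omega|s)-(\int\sqrt{g\tilde g})^2$. We conclude with the inequality $\|\tilde g-g\|_{TV}^2\le1-(\int\sqrt{g\tilde g})^2$. $\square$

**Proof of Theorem 1(a).** The center $\hat\theta$ depends on $s_{obs}$. To handle this, attach an independent second-stage sample to each $\theta_0\in\mathcal G_0$, and let the algorithm use the one attached to $\hat\theta$.

Suppose that nonnegative variables $Y(\theta_0)$ satisfy $\{E_\theta Y(\theta_0)^2\}^{1/2}\le\eta(1+|t|)^C$, where $t=\sqrt N(\theta-\theta_0)$. In the variable $t$, the grid has mesh at least $1/2$. Lemma 5 therefore gives
$$E_\theta Y(\hat\theta)\le\sum_{\theta_0}P_\theta(\hat\theta=\theta_0)^{1/2}\{E_\theta Y(\theta_0)^2\}^{1/2}\le C\eta.\tag{16}$$

Given $s_{obs}$ and all the simulations, the parameter $\theta$ that generated the data has law $g(\cdot|s_{obs})$. Lemma 6 thus yields
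$$\mathrm{Risk}(\hat g_k,f)\le\frac1n+P(G,\ \theta\notin\Omega)+C\,E\big[\mathbf 1_G\mathbf 1_{|t|_\infty\le\sqrt N}\,|u_\theta-\hat u|^2\big],\tag{17}$$
where the scores are evaluated at $(\theta,s_{obs})$.

*The last term of (17).* Split $u_\theta-\hat u$ at $Q_\theta(W_\theta)$. The first part does not depend on the center and is bounded by (14). For the second part, apply (16) to
$$Y=\mathbf 1_G\mathbf 1_{|t|_\infty\le\sqrt N}\,|Q_\theta(W_\theta)-\hat u|^2.$$
For a fixed center, the sample is independent of $s_{obs}$. By (11), (12), (15) and Lemma 4, we may take $\eta=C\varepsilon^2$.

*The middle term of (17).* Put $T_0=N^{1/(24k^2)}$. By Lemma 5, $P(|t|_\infty>T_0)\le CN^{-k}$. It remains to bound the probability that the concavity condition fails on the cube of half-side $T_0$. By Lemma 3,
$$\nabla^2\hat\Psi=-V+\nabla_t(\hat u-q_1).$$

If $k=1$, the last term is a constant matrix of norm at most $C\|\hat u-q_1\|$. Lemma 4 and Markov's inequality bound the failure probability by $C\varepsilon^2$.

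If $k\ge2$, then $\varepsilon^2\le2/N$. Lemma 4 gives
$$P(G,\ \|\hat u-q_k\|>N^{-1/4})\le CN\varepsilon^4\le C\varepsilon^2.$$
Both $q_k$ and $q_1$ are within $CN^{-1/2}$ of $u_\theta$ in $L^2(\nu)$. On the rest of $G$, the entries of $\nabla_t(\hat u-q_1)$ are therefore elements of $\mathcal R_k$ of norm at most $CN^{-1/4}$.

Fix a center with $|t|_\infty\le T_0$. By (11) and (12), the supremum of these entries over the cube, at $s=s_{obs}$, has $L^r(P_\theta)$ norm at most
$$C_rT_0^{k^2+2k}N^{-1/4}\le C_rN^{-1/8}.$$
With $r=16k$, concavity fails with probability at most $CN^{-2k}$. Applying (16) to the indicator of this failure gives $CN^{-k}$.

All three terms of (17) are thus at most $C\varepsilon^2$. $\square$

**Proof of Corollary 1.** The exponent of $g^*$ has gradient $q_1$ in $t$. Lemma 6 with $\Omega=\Theta$ bounds the expected squared distance by $CE|u_\theta-q_1|^2$.

For $k=1$, the explicit formulas show that the left side of (15) is always at most $C(1+|t|)$. For $|t|\ge\sqrt N$ this is at most $CN^{-1/2}(1+|t|)^2$. Hence (15) holds without its exponential factor. Equations (14) and (16) complete the proof. $\square$

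## APPENDIX D. Proof of Theorem 1(b)

**Step 1. A family of location models.** Among the last $d-p$ coordinates of $x$, choose $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of size $m=\lfloor(d-p)/k\rfloor$. Put $D=m^k$, so that $D\ge cd^k$. For a tensor $\alpha\in\mathbb R^D$ with $|\alpha|\le1$, define
$$H_\alpha(x)=x_1\langle\alpha,x^{(1)}\otimes\cdots\otimes x^{(k)}\rangle,\qquad\chi_\alpha=\beta\sin(H_\alpha/\beta).$$
Let $\varphi$ be the standard normal density on $\mathbb R^d$. Let $f_\theta^\alpha$ be the translate by $(\theta,0)$ of the density $\varphi(1+\eta\chi_\alpha)$. The numbers $\beta\ge3$ and $0<\eta\le1/(2\beta)$ are chosen below. Until $\beta$ is fixed, constants do not depend on them.

The factor $1+\eta\chi_\alpha$ lies in $[1/2,3/2]$, so the Poincaré constant is at most $3$. We also have $|\nabla\chi_\alpha|\le|\nabla H_\alpha|$ and $|\partial_1^j\chi_\alpha|\le|\partial_1H_\alpha|^j$ for $j\ge1$. By Gaussian hypercontractivity, these quantities have moments bounded independently of $d$. Hence (A1)–(A3) hold for $L\ge L_0(p,K)$.

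**Step 2. The law of the summaries.** The vector $W=\sqrt N\{s-(\theta,0)\}$ has density $\varphi(1+h_\alpha)$, where
$$h_\alpha(W)=\sum_{j=1}^N\binom Nj\eta^jE_0\Big[\prod_{i\le j}\chi_\alpha(Z_i)\,\Big|\,W\Big].$$
Under $E_0$, the $Z_i$ are independent standard normal vectors and $W=N^{-1/2}\sum_iZ_i$. Norms in this step are Gaussian $L^2$ norms.

The function $\chi_\alpha$ is odd in $x_1$ and in each block. Its Hermite expansion therefore starts at degree $k+1$, and that of the $j$-fold product starts at degree $j(k+1)$. Conditioning on $j^{-1/2}\sum_{i\le j}Z_i$ is a contraction that preserves Hermite degrees. By Mehler's formula, passing from this vector to $W$ multiplies the component of degree $l$ by $(j/N)^{l/2}$.

Since $\|\chi_\alpha\|\le1$, the $j$th term of $h_\alpha$ has norm at most
$$(eN\eta/j)^j(j/N)^{j(k+1)/2}\le(e\eta)^j(j/N)^{(k-1)/2}.$$
Put $\delta=\eta N^{-(k-1)/2}$. The terms with $j\ge2$ have total norm at most $C\eta\delta$. The first term is within $\delta\|\chi_\alpha-H_\alpha\|\le C\delta/\beta^2$ of $\delta H_\alpha(W)$. Therefore
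$$\|h_\alpha-\delta H_\alpha\|\le C\delta/\beta.\tag{18}$$

**Step 3. Separation of the posteriors.** For a conditional density $\hat g$, let $\mathcal L_\alpha(\hat g)$ be its total variation distance from the posterior of model $\alpha$, averaged under the prior predictive law of that model. We show that, for a large enough constant $\beta$,
$$|\alpha-\alpha'|\ge1/4\quad\Longrightarrow\quad\mathcal L_\alpha(\hat g)+\mathcal L_{\alpha'}(\hat g)\ge c\delta.\tag{19}$$

Let $P_0$ be the joint law of $(\theta,s)$ for $\alpha=0$, and let $g_0$ be its posterior. Let $a_\alpha(s)$ be the ratio of the prior predictive densities of models $\alpha$ and $0$. Define $\epsilon_\alpha(\theta,s)$ by
$$a_\alpha(s)\,\hat g(\theta|s)/g_0(\theta|s)=1+\delta H_\alpha(W)+\epsilon_\alpha.$$
By (18), $E_0|\epsilon_\alpha|\le2\mathcal L_\alpha(\hat g)+C\delta/\beta$.

Let $\theta^-$ be obtained by reflecting the first coordinate of $\theta$ about the first coordinate of $s$. A superscript minus denotes evaluation at $(\theta^-,s)$. The reflection changes the sign of $W_1$, hence of $H_\alpha(W)$, and leaves $a_\alpha$ unchanged. Whenever $\theta^-\in\Theta$, we thus have
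$$(1+\delta H_\alpha+\epsilon_\alpha)(1-\delta H_{\alpha'}+\epsilon_{\alpha'}^-)=(1-\delta H_\alpha+\epsilon_\alpha^-)(1+\delta H_{\alpha'}+\epsilon_{\alpha'}).$$
Let $S$ be the sum of the absolute values of the four $\epsilon$ terms. Expanding the identity gives
$$2\delta|H_\alpha-H_{\alpha'}|\le S(1+|H_\alpha|+|H_{\alpha'}|+S).\tag{20}$$

Let $\mathcal E$ be the event on which
$$\theta_1\le\lambda/2,\qquad\tfrac18\le W_1\le\tfrac14,\qquad|H_\alpha-H_{\alpha'}|\ge\tfrac1{64},\qquad|H_\alpha|+|H_{\alpha'}|\le C.$$
Under $P_0$, the parameter, $W_1$ and the blocks of $W$ are independent. By (A4) and the inequalities of Paley–Zygmund and Markov, $P_0(\mathcal E)\ge c$ for $C$ large enough. On $\mathcal E$ we have $\theta^-\in\Theta$, and (20) forces $S\ge c\delta$.

The reflection preserves Lebesgue measure. On $\mathcal E$, it changes the density of $P_0$ by a factor between $1/L$ and $L$. Hence
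$$c\delta\le E_0[S\mathbf 1_{\mathcal E}]\le(1+L)\{2\mathcal L_\alpha(\hat g)+2\mathcal L_{\alpha'}(\hat g)+C\delta/\beta\}.$$
Fixing $\beta$ large proves (19).

**Step 4. Fano's inequality.** By a volume argument, the unit ball of $\mathbb R^D$ contains a $1/4$-separated set of at least $4^D$ points. Draw $\alpha$ uniformly from this set.

Whatever the design, the $i$th simulation can be written as $(\theta_i,0)+W^{[i]}/\sqrt N$. Given $\alpha$, the $W^{[i]}$ are independent with density $\varphi(1+h_\alpha)$, and are independent of $s_{obs}$. These $n$ vectors and the algorithm's own randomness determine the whole map $s_{obs}\mapsto\hat g(\cdot|s_{obs})$. The Kullback–Leibler divergence is bounded by the chi-square divergence, so their mutual information with $\alpha$ is at most
$$n\max_\alpha\|h_\alpha\|^2\le Cn\delta^2.$$

Choose $\eta=\min\{1/(2\beta),\,c(N^{k-1}D/n)^{1/2}\}$, with $c$ small enough that this information is at most $(D\log4)/4$. By Fano's inequality, the estimator of $\alpha$ that minimizes $\mathcal L_\alpha(\hat g)$ is wrong with probability at least $1/4$. When it is wrong, (19) gives $\mathcal L_\alpha(\hat g)\ge c\delta/2$.

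Some model in the family therefore has expected total variation error at least $c\delta$. By Jensen's inequality, its risk is at least
$$c\delta^2\ge c\min(N^{1-k},d^k/n).\qquad\square$$

## APPENDIX E. Proof of Proposition 1

The new unit is $X=m^{-1/2}\sum_{i\le m}Y_i+\tau Z$. Hypotheses (A3) and (A4) are preserved by the rescaling, with $\lambda$ replaced by $\sqrt m\,\lambda$. Since $\rho_\theta(X)=E[Z/\tau\,|\,X]$, we have $E[\rho_\theta\rho_\theta^t]\preceq\tau^{-2}I_d$.

For (A2), apply $\partial_\theta^a$ to the product density of $Y_1,\dots,Y_m$ and divide by that density. The result is a bounded number of sums
$$\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\ell_{a_1,\theta}(Y_{i_1})\cdots\ell_{a_j,\theta}(Y_{i_j}),\qquad j\le|a|.$$
The factors are centered, so each sum has second moment at most $j!(mL)^j$. Rescaling the parameter multiplies this moment by $m^{-|a|}$. Passing to $X$ takes a conditional expectation, which cannot increase it.

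It remains to prove the Poincaré inequality. Put $\xi_i=(Y_i-\mu_\theta)/\sqrt m$, so that $|\xi_i|\le\tau$, and let $S_j=\xi_1+\dots+\xi_j$. It suffices to consider a smooth bounded $h$ with bounded gradient. Write $\bar h(y)=Eh(y+\tau Z)$. The Gaussian Poincaré inequality and the Efron–Stein inequality give
$$\mathrm{Var}\,h(S_m+\tau Z)\le\tau^2E|\nabla h(S_m+\tau Z)|^2+mE\{\bar h(S_{m-1}+\xi_m)-\bar h(S_{m-1})\}^2.$$

For $|\xi|\le\tau$, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\{\bar h(y+\xi)-\bar h(y)\}^2\le\int_0^1\{E\,\xi\cdot\nabla h(y+x\xi+\tau Z)\}^2dx\le e\,E\{\xi\cdot\nabla h(y+\tau Z)\}^2.$$
Since $\mathrm{Cov}\,\xi_m\preceq(L/m)I_d$, the Efron–Stein term is at most $eL\,E|\nabla h(S_{m-1}+\tau Z)|^2$.

Let $\varphi_\tau$ be the density of $\tau Z$. Jensen's inequality and $E\xi_m=0$ give $E\varphi_\tau(x-\xi_m)\ge e^{-1/2}\varphi_\tau(x)$. The density of $S_{m-1}+\tau Z$ is therefore at most $e^{1/2}$ times that of $S_m+\tau Z$. The Poincaré constant of $X$ is thus at most $\tau^2+e^{3/2}L$. $\square$
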